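\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\lV}{\underline V_N}
\newcommand{\uV}{\overline V_N}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Social Optima in Mean Field LQG Control\\ when the Uncertain Volatility Is a Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean field linear-quadratic-Gaussian (LQG) team of Huang, Wang and Yong, the volatility of the common noise is chosen by an adversary who sees all $N$ agents. An agent that continuously observes its own state and the two noises driving it can read off this volatility. We ask how much the agents can learn about the state average in this way from an adversary who knows that it is watched. We assume deterministic data and solvability of the Riccati equations of the limiting centralized game. The least loss per agent due to decentralization is then $\kappa/N+o(1/N)$, where $\kappa$ is the value of a semidefinite \emph{information disclosure problem}. A linear observer built from the dual problem attains this expansion. Under an explicit matrix inequality, a memoryless decentralized rule attains the centralized value exactly. If the control does not enter the individual noise, the loss is zero for all $N\ge2$ or positive for all $N\ge2$, according as $\kappa=0$ or $\kappa>0$. For scalar states we compute $\kappa$, and an example shows that strengthening the adversary can remove the loss entirely.
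\end{abstract}

\section{Introduction}

\subsection{Mean field social control and the loss from decentralization}

In mean field social control, $N$ weakly coupled agents minimize the sum of their costs. In LQG models the optimal control of an agent depends on its own state and on the state average, so the centralized optimum is available if the average is shared \cite{AM}. Otherwise one replaces the average by its limit as $N\to\infty$. Huang, Caines and Malham\'e \cite{HCM} bounded the resulting loss per agent by $O(1/\sqrt N)$. Huang and Yang \cite{HY} obtained $O(1/N)$ in a model with controlled diffusions and common noise, but with no adversary. Robust versions were studied in \cite{WHZ} for an uncertain drift, and by Huang, Wang and Yong \cite{HWY} for an uncertain volatility of the common noise. For recent nonlinear theories of robust mean field control, see \cite{LNP,DL}.

\subsection{Uncertain volatility as a signal}

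The model of \cite{HWY} has an unusual information pattern. The state equations contain no mean field term. The volatility $\sigma_0$ is chosen by an adversary with centralized information. Each agent is allowed to use its own state, in addition to its individual noise and the common noise. Thus $\sigma_0$ is the only route by which the rest of the population can affect what an agent sees, and the agent can recover $\sigma_0$ from a quadratic covariation.

The worst-case volatility of the centralized game is an affine function of the state average. This suggests the following question.
\begin{quote}
\emph{Can the agents learn the mean field from their adversary, and what does decentralization cost once they try?}
\end{quote}
They cannot simply invert the adversary's feedback law, because the adversary may then bluff. The problem becomes a zero-sum game in which one side must decide how much of its information to use, and hence to reveal.

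Such games go back to Aumann and Maschler \cite{AuM}. In continuous time, Cardaliaguet and Rainer \cite{CR} expressed the value as an optimization over belief martingales. Gensbittel and Rainer \cite{GR} treated a privately observed Brownian motion, with bounded payoffs and no controlled state, as a limit of discrete games. Linear-quadratic games with finitely many private types appear in \cite{Hex,GXR}, and the trade-off is familiar from insider trading \cite{Kyle}. We take from this literature the principle that the informed player chooses a disclosure policy. The reduction of Gaussian disclosure to a semidefinite program over covariances is taken from Sayin, Akyol and Ba\c sar \cite{SAB}, who work in discrete time with a committed sender.

\subsection{Outline of the analysis and comparison}

Our analysis differs from these works in three respects.

\medskip
(i) The controls in \cite{HWY} are functionals of the two noises only. They are shown to lose $O(1/\sqrt N)$, assuming uniform concavity in $\sigma_0$, convexity of the worst-case cost, and solvability of forward-backward systems. We restrict the data to be deterministic, but need only a Riccati condition that is strictly weaker than uniform concavity.

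\medskip
(ii) The estimates in \cite{HCM,HY,WHZ,HWY} bound the loss of one particular strategy. We find the best constant over all decentralized strategies, including nonlinear ones.

\medskip
(iii) The uninformed side is a team whose members each hold a part of the secret. When the control enters the individual noise, this secret is not Gaussian, even conditionally on the common noise.

\medskip
Under hypotheses (H1)--(H2) below, the contributions are as follows.

\medskip
(1) The least loss per agent is $\kappa/N+o(1/N)$, with $\kappa$ given by (\ref{kappa}) (Theorem \ref{main}). A linear observer driven by the observed volatility attains this expansion (Theorem \ref{observer}).

\medskip
(2) If the matrix $H$ in (\ref{H}), computed for the given $N$, is negative semidefinite on $[0,T]$, then a memoryless decentralized rule loses nothing (Theorem \ref{exact}). In contrast, when the individual noise is uncontrolled, controls based on the two noises alone lose at least $c/N$ under a nondegeneracy condition (Proposition \ref{open}).

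\medskip
(3) When the individual noise is uncontrolled, the loss lies between $\kappa/N-c/N^2$ and $\kappa/N$. For each $N\ge2$ it then vanishes if and only if $\kappa=0$ (Theorem \ref{main}).

\medskip
(4) For scalar states, $\kappa$ and an optimal disclosure policy are explicit (Proposition \ref{scalar} and Example \ref{ex}).

\medskip
Section 2 states the problem and Section 3 solves its centralized version. Section 4 introduces the disclosure problem and its dual. Section 5 constructs the strategies, Section 6 treats scalar states, and Section 7 proves the matching lower bound. Section 8 concludes.

\section{Problem formulation}

For a symmetric, possibly indefinite, matrix $M$ write $|z|_M^2=z^\top Mz$. For a process $z$ put $\|z\|^2=\E\int_0^T|z|^2dt$ and $\|z\|_M^2=\E\int_0^T|z|_M^2dt$. For an $N$-tuple put $\bar z=\frac1N\sum_iz_i$, $\tilde z_i=z_i-\bar z$ and $\|z\|_\av^2=\frac1N\sum_i\|z_i\|^2$. Matrices carry the Frobenius norm and the semidefinite order, and $M^\dagger$ is the Moore--Penrose inverse. The letter $c$ denotes positive constants that depend on the model data but not on $N$. All $\sigma$-fields are completed. We use the standard moment estimates for linear stochastic differential equations (SDEs) \cite{YZ}.

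Let $W_0,\dots,W_N$ be scalar Brownian motions and $W',W''$ be $n$-dimensional ones, all independent. The last two only let the adversary randomize. Let $\mathbb F=(\F_t)$ be the filtration generated by all of them, and $\mathbb F^i=(\F^i_t)$ the one generated by $W_i$. Write $L^2_{\mathbb F}$ for the $\mathbb F$-progressive processes with $\|z\|<\infty$. As in \cite{HWY}, the state $x_i\in\mathbb R^n$ of agent $i$ satisfies
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+f)dt+(Du_i+\sigma)dW_i+(C_0x_i+D_0u_i+\sigma_0)dW_0,\qquad x_i(0)=x_0,
\end{equation}
and the adversary chooses $\sigma_0\in L^2_{\mathbb F}$. The social cost of \cite{HWY}, multiplied by $2/N$, is
\begin{equation}\label{cost}
\J(u,\sigma_0)=\frac1N\sum_{i=1}^N\Big\{\|x_i-\Gamma\bar x-\eta\|_Q^2+\|u_i\|_R^2+\E|x_i(T)-\Gamma_0\bar x(T)-\eta_0|_G^2\Big\}-\|\sigma_0\|_{R_0}^2 .
\end{equation}

\textbf{(H1)} The coefficient matrices and $x_0,\eta_0$ are constant, $Q,G\ge0$ and $R,R_0>0$. The functions $f,\sigma,\eta$ are deterministic and continuous.

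\medskip
An agent that observes $W_0,W_i,x_i$ and remembers its own controls knows
\[
Y(t):=\int_0^t\sigma_0\,dr=\langle x_i,W_0\rangle_t-\int_0^t(C_0x_i+D_0u_i)dr .
\]
Let $\mathbb H^i$ be the filtration generated by $W_0,W_i,Y$. The left derivative of $Y$ is an $\mathbb H^i$-progressive version of $\sigma_0$. Hence, if $u_i$ is $\mathbb H^i$-progressive, then $x_i$ is $\mathbb H^i$-adapted and carries no further information. We therefore set
\[
\mathcal U_d(\sigma_0)=\{u=(u_1,\dots,u_N):\ u_i\text{ is $\mathbb H^i$-progressive and }\|u_i\|<\infty\}.
\]

A \emph{compensator} is a rule $u=\alpha[\sigma_0]$ in which each $u_i$ is affine in $(x_i,z,\sigma_0)$. Here $z$ solves a finite-dimensional SDE driven by $W_0$, with deterministic initial value and with drift and diffusion affine in $(z,\sigma_0)$. All coefficients are bounded, $\mathbb F^0$-progressive and fixed before $\sigma_0$ is chosen. The closed loop is well posed, and $\alpha[\sigma_0]\in\mathcal U_d(\sigma_0)$ for every $\sigma_0$.

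\medskip
\textbf{(P)} Compare the centralized minimax value with
\[
\lV=\sup_{\sigma_0\in L^2_{\mathbb F}}\ \inf_{u\in\mathcal U_d(\sigma_0)}\J(u,\sigma_0)\quad\text{and}\quad
\uV=\inf_{\text{compensators }\alpha}\ \sup_{\sigma_0\in L^2_{\mathbb F}}\J(\alpha[\sigma_0],\sigma_0).
\]

\begin{remark}
In $\lV$ the agents know the adversary's policy and may answer it nonlinearly. In $\uV$ they commit to a linear rule. Any class of strategies that contains the compensators and produces controls in $\mathcal U_d(\sigma_0)$ has its minimax value in $[\lV,\uV]$, so our results hold for every such class. Conditioning on $(W',W'')$ shows that randomization does not help against a fixed compensator. Thus $\uV$ is unchanged if $\sigma_0$ is adapted to $W_0,\dots,W_N$ only, as in \cite{HWY}.
\end{remark}

\section{The centralized problem with volatility uncertainty}

This section uses standard completion of squares; compare \cite{HY,Sun}. Put $\bar Q=(I-\Gamma)^\top Q(I-\Gamma)$ and $\bar G=(I-\Gamma_0)^\top G(I-\Gamma_0)$. For $\epsilon\in[0,1]$ and symmetric $P,\Pi$, let $\hat P=(1-\epsilon)P+\epsilon\Pi$ and
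\begin{align*}
R_1&=R+D^\top\hat PD+D_0^\top PD_0, & \Theta&=-R_1^{-1}(B^\top P+D_0^\top PC_0),\\
R_2&=R+D^\top\hat PD+D_0^\top\Pi D_0, & \Psi&=-R_2^{-1}(B^\top\Pi+D_0^\top\Pi C_0),\quad F=-R_2^{-1}D_0^\top\Pi,\\
R_3&=R_0-\Pi+F^\top R_2F, & S&=R_3^{-1}\Pi(C_0+D_0\Psi).
\end{align*}
Consider the Riccati system
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+A^\top P+PA+C_0^\top PC_0+Q-\Theta^\top R_1\Theta=0,&&P(T)=G,\\
&\dot\Pi+A^\top\Pi+\Pi A+C_0^\top\Pi C_0+\bar Q-\Psi^\top R_2\Psi+S^\top R_3S=0,&&\Pi(T)=\bar G.
\end{aligned}\right.
\end{equation}
Given a solution, set $\theta=-R_2^{-1}(B^\top\pi+D^\top\hat P\sigma)$ and $s=R_3^{-1}\Pi D_0\theta$, where $\pi$ solves the linear equation
\[
\dot\pi+A^\top\pi+\Pi f-(I-\Gamma)^\top Q\eta-\Psi^\top R_2\theta+S^\top R_3s=0,\qquad\pi(T)=-(I-\Gamma_0)^\top G\eta_0 .
\]
The central objects of the paper are
\begin{equation}\label{H}
\Delta=\Psi-\Theta,\qquad H=\Delta^\top R_2\Delta-S^\top R_3S .
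\end{equation}

\textbf{(H2)} For $\epsilon=0$, system (\ref{ric}) has a solution on $[0,T]$ with $R_1,R_2,R_3>0$.

\medskip
By \cite[Section 3]{HWY}, the uniform concavity hypothesis of that paper is equivalent to the following condition, in which $\Pi_0$ is the matrix $-K$ used there.

\medskip
\textbf{(UC)} There is a solution on $[0,T]$, with $\Pi_0<R_0$, of
\[
\dot\Pi_0+A^\top\Pi_0+\Pi_0A+C_0^\top\Pi_0C_0+\bar Q+C_0^\top\Pi_0(R_0-\Pi_0)^{-1}\Pi_0C_0=0,\qquad\Pi_0(T)=\bar G .
\]

\begin{proposition}
Under {\rm(H1)}, {\rm(UC)} implies {\rm(H2)}.
\end{proposition}
\begin{proof}
For $\epsilon=0$ the equation for $P$ is a standard one, with a global solution $P\ge0$ \cite[Chapter 6]{YZ}. Consider the maximal interval on which $\Pi$ exists with $R_2,R_3>0$. There,
\begin{align*}
-\dot\Pi&\ge(A+B\Psi)^\top\Pi+\Pi(A+B\Psi)+(C_0+D_0\Psi)^\top\Pi(C_0+D_0\Psi),\\
-\dot\Pi&\le A^\top\Pi+\Pi A+(C_0+S)^\top\Pi(C_0+S)+\bar Q-S^\top R_0S .
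\end{align*}
The two sides differ by $\bar Q+\Psi^\top(R+D^\top PD)\Psi+S^\top R_3S$ in the first line, and by $(\Psi+FS)^\top R_2(\Psi+FS)$ in the second. Since $R_0>\Pi_0$, the function $\Pi_0$ satisfies the reverse of the second inequality, with the same $S$. Comparison for Lyapunov equations gives $0\le\Pi\le\Pi_0$. Hence $\Pi$ is bounded, $R_2\ge R$ and $R_3\ge R_0-\Pi_0$, so the solution extends to $[0,T]$.
\end{proof}

Assume (H1)--(H2) from now on. Unmarked coefficients refer to $\epsilon=0$, and a superscript $N$ refers to $\epsilon=1/N$. By smooth dependence on $\epsilon$, there is $N_0$ such that for $N\ge N_0$ the solution with $\epsilon=1/N$ exists, has $R_1^N,R_2^N,R_3^N>0$, and all its coefficients are within $c/N$ of the unmarked ones. We always take $N\ge N_0$. If $D=0$, then (\ref{ric}) and the gains do not involve $\epsilon$, and $N_0=1$.

\begin{proposition}\label{central}
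There is a number $V_N$ such that, for all $u,\sigma_0\in L^2_{\mathbb F}$,
\begin{equation}\label{id}
\begin{aligned}
\J(u,\sigma_0)=V_N&+\frac1N\sum_i\|\tilde u_i-\Theta^N\tilde x_i\|^2_{R_1^N}+\|\bar u-\Psi^N\bar x-F^N\sigma_0-\theta^N\|^2_{R_2^N}\\
&-\|\sigma_0-S^N\bar x-s^N\|^2_{R_3^N}.
\end{aligned}
\end{equation}
Let $(u^*,\sigma_0^*)$ be the pair of processes for which all the squares vanish. Then
\begin{equation}\label{saddle}
\J(u,\sigma_0^*)\ge V_N+\lambda_{\min}(R)\|u-u^*\|_\av^2\qquad\text{for all }u\in L^2_{\mathbb F}.
\end{equation}
In particular $V_N\le\lV\le\uV$. Under {\rm(UC)}, $V_N=\inf_{u\in L^2_{\mathbb F}}\sup_{\sigma_0}\J(u,\sigma_0)$.
\end{proposition}
\begin{proof}
Omit the superscript $N$, and apply It\^o's formula to $\frac1N\sum_i|\tilde x_i|_P^2+|\bar x|_\Pi^2+2\pi^\top\bar x$. The individual noises contribute
\[
\frac1N\sum_i|Du_i+\sigma|_{\hat P}^2=\frac1N\sum_i|D\tilde u_i|_{\hat P}^2+|D\bar u+\sigma|_{\hat P}^2 .
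\]
The common noise contributes $\frac1N\sum_i|C_0\tilde x_i+D_0\tilde u_i|_P^2+|C_0\bar x+D_0\bar u+\sigma_0|_\Pi^2$. The cost (\ref{cost}) splits in the same way into deviations and averages. Completing the square in $\tilde u_i$, then in $\bar u$, and then in $\sigma_0$ gives (\ref{id}), with
\[
V_N=|x_0|^2_{\Pi(0)}+2\pi(0)^\top x_0+|\eta_0|_G^2+\int_0^T\big(2\pi^\top f+|\sigma|_{\hat P}^2+|\eta|_Q^2-|\theta|_{R_2}^2+|s|_{R_3}^2\big)dt .
\]
By (\ref{id}), the first variation of $\J$ vanishes at $(u^*,\sigma_0^*)$. By (\ref{cost}), the part of $\J$ quadratic in $u$ is at least $\lambda_{\min}(R)\|u\|_\av^2$. This proves (\ref{saddle}). Under (UC), $\J$ is also concave in $\sigma_0$, so $(u^*,\sigma_0^*)$ is a saddle point.
\end{proof}

The centralized rule $u_i=\Theta^Nx_i+\Delta^N\bar x+F^N\sigma_0+\theta^N$ guarantees $V_N$ by (\ref{id}), and no rule does better by (\ref{saddle}). So $V_N$ is the centralized value, and under (UC) it is the benchmark of \cite{HWY}.

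Identity (\ref{id}) also explains $H$. If both sides use an estimate of $\bar x$ with error $e$, the team loses $|\Delta e|_{R_2}^2$ and the adversary loses $|Se|_{R_3}^2$. Thus $|e|_H^2$ is the adversary's net gain from keeping $e$ secret by not acting on it.

\section{The disclosure problem of the adversary}

\subsection{Limiting fluctuations}

Put $\tilde A=A+B\Theta$ and $\tilde C=C_0+D_0\Theta$. The mean field limit is given by $\hat\sigma=S\hat x+s$, $\hat u=\Psi\hat x+F\hat\sigma+\theta$ and
\[
d\hat x=(A\hat x+B\hat u+f)dt+(C_0\hat x+D_0\hat u+\hat\sigma)dW_0,\qquad\hat x(0)=x_0 .
\]
The limiting deviation of agent $i$ solves
\[
d\xi_i^0=\tilde A\xi_i^0dt+\tilde C\xi_i^0dW_0+\gamma_idW_i,\qquad\gamma_i=D(\hat u+\Theta\xi_i^0)+\sigma,\qquad\xi_i^0(0)=0 .
\]
Given $W_0$, the pairs $(\xi_i^0,\gamma_i)$ are independent and identically distributed. Let $d\Phi=\tilde A\Phi dt+\tilde C\Phi dW_0$, $\Phi(0)=I$. The scaled fluctuation of the average is
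\begin{equation}\label{zeta}
\zeta_N(t)=\frac1{\sqrt N}\sum_i\xi_i^0(t)=\Phi(t)\int_0^t\Phi^{-1}\frac1{\sqrt N}\sum_i\gamma_idW_i ,
\end{equation}
and $\|\zeta_N\|\le c$. Define
\[
\Sigma(t)=\E[\gamma_i(t)\gamma_i(t)^\top\mid\F_t^0],\qquad\K(t)=\int_0^t\Phi^{-1}\Sigma\,\Phi^{-\top}dr .
\]
The processes $\hat x,\xi_i^0,\gamma_i,\Phi,\Phi^{-1},\Sigma,\K$ have moments of all orders, bounded in $t$.

The matrix $\K(t)$ is the covariance of $\Phi^{-1}\zeta_N(t)$ given $W_0$. A disclosure policy specifies the part $\Lambda(t)$ of this covariance that is public at time $t$. Let $\mathcal L$ be the set of $\mathbb F^0$-adapted, left-continuous, nondecreasing symmetric matrix processes with $0\le\Lambda\le\K$. The \emph{disclosure problem} is
\begin{equation}\label{kappa}
\textbf{(P1)}\qquad\kappa=\sup_{\Lambda\in\mathcal L}\mathcal I(\Lambda),\qquad\mathcal I(\Lambda)=\E\int_0^T\tr\big[\Phi^\top H\Phi\,(\K-\Lambda)\big]dt .
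\end{equation}
It does not involve $N$. Full disclosure, $\Lambda=\K$, pays zero. Hence $0\le\kappa<\infty$, and $\kappa=0$ if $H\le0$.

\subsection{The dual problem}

Let $\mathcal X$ be the Hilbert space of square integrable, $\mathbb F^0$-progressive, symmetric matrix processes, with $\langle X,X'\rangle=\E\int_0^T\tr(XX')dt$. For $\Upsilon\in\mathcal X$ define the continuous process $Z^\Upsilon$ by
\[
\Phi(t)^\top Z^\Upsilon(t)\Phi(t)=\E\Big[\int_t^T\Phi^\top\Upsilon\Phi\,dr\,\Big|\,\F_t^0\Big].
\]

\begin{proposition}\label{dual}
$\displaystyle\kappa=\inf\Big\{\E\int_0^T\tr(Z^\Upsilon\Sigma)\,dt:\ \Upsilon\in\mathcal X,\ \Upsilon\ge H,\ Z^\Upsilon\ge0\Big\}$.
\end{proposition}
\begin{proof}
Put $X_*=\Phi\K\Phi^\top$. By Fubini's theorem, $\E\int_0^T\tr(Z^\Upsilon\Sigma)dt=\langle\Upsilon,X_*\rangle$. If $\Lambda=\Lambda'1_{(t,T]}$, where $\Lambda'\ge0$ is $\F_t^0$-measurable with all moments finite, then
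\begin{equation}\label{step}
\langle\Upsilon,\Phi\Lambda\Phi^\top\rangle=\E\tr\big[\Phi(t)^\top Z^\Upsilon(t)\Phi(t)\Lambda'\big].
\end{equation}
Let $\Upsilon$ be feasible. Approximating $\Lambda\in\mathcal L$ by sums of such steps gives $\langle\Upsilon,\Phi\Lambda\Phi^\top\rangle\ge0$. Therefore $\mathcal I(\Lambda)\le\langle\Upsilon,X_*-\Phi\Lambda\Phi^\top\rangle\le\langle\Upsilon,X_*\rangle$.

For the converse, let $\mathcal X_+$ be the cone of positive semidefinite elements of $\mathcal X$. Let $\mathcal C\subset\mathcal X_+$ consist of those of the form $\Phi\Lambda\Phi^\top$, with $\Lambda$ adapted, left-continuous and nondecreasing on $[0,T)$, and $\Lambda(0)=0$. The convex cone $\mathcal C$ is closed. Indeed, a convergent sequence has an a.e.\ convergent subsequence. The limit of the corresponding $\Lambda$'s is almost surely nondecreasing on a set of times of full measure, and its essential left limits give the required version. Now set
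\[
\mathcal E=\{(X+X',v):\ X\in\mathcal C,\ X'\in\mathcal X_+,\ v\le\langle H,X'\rangle\}\subset\mathcal X\times\mathbb R .
\]
This convex cone is closed too. If $X_k+X_k'$ converges, then both summands are bounded because they are positive semidefinite, and we may pass to weak limits.

We have $(X_*,v)\in\mathcal E$ exactly when $v\le\mathcal I(\Lambda)$ for some $\Lambda\in\mathcal L$. So $(X_*,\kappa+\delta)\notin\mathcal E$ for $\delta>0$. Separation gives $(\Upsilon,\lambda)$ such that
\[
\langle\Upsilon,X\rangle\ge\lambda v\quad\text{for }(X,v)\in\mathcal E,\qquad\langle\Upsilon,X_*\rangle<\lambda(\kappa+\delta).
\]
Since $(X_*,0)\in\mathcal E$, we get $\lambda>0$, and we normalize $\lambda=1$. Testing with $(X',\langle H,X'\rangle)$ gives $\Upsilon\ge H$. Testing with $\mathcal C\times\{0\}$ and using (\ref{step}) gives $Z^\Upsilon\ge0$. Thus $\Upsilon$ is feasible, with value below $\kappa+\delta$.
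\end{proof}

\section{Design of decentralized robust strategies}

We first show that ignoring the volatility has a price. The next result applies in particular to the controls of \cite{HWY}.

\begin{proposition}\label{open}
Let $D=0$ and $(\Delta+FS)\sigma\not\equiv0$. If each $u_i$ is a process adapted to $(W_0,W_i)$ and chosen independently of $\sigma_0$, then $\sup_{\sigma_0}\J(u,\sigma_0)\ge V_N+c(N-1)/N^2$.
\end{proposition}
\begin{proof}
Under $(u^*,\sigma_0^*)$, linearity gives $\tilde x_i=\xi_i^0-\frac1N\sum_j\xi_j^0$ and $\bar x=\hat x+\frac1N\sum_j\xi_j'$. Here $\xi_j'$ starts at $0$ and solves the linear part of the closed-loop equation for $\bar x$, with forcing $\sigma dW_j$. Hence $u_i^*$ is the sum of a process adapted to $(W_0,W_i)$ and of $\frac1N\sum_{j\ne i}\rho_j$, where $\rho_j=(\Psi+FS)\xi_j'-\Theta\xi_j^0$. Given $(W_0,W_i)$, the $\rho_j$ with $j\ne i$ are independent and centered. So $\|u_i-u_i^*\|^2\ge(N-1)\|\rho_1\|^2/N^2$. The It\^o process $\rho_1$ is nonzero because its $dW_1$ coefficient is $(\Delta+FS)\sigma$. Now apply (\ref{saddle}).
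\end{proof}

When secrecy never pays, the agents can rewrite the centralized rule as a function of the disturbance. This is a choice of \emph{representation} of a saddle-point strategy, in the sense of \cite{BB}.

\begin{theorem}\label{exact}
Suppose $H^N(t)\le0$ on $[0,T]$, and put $L=\Delta^N\big((R_3^N)^{1/2}S^N\big)^\dagger(R_3^N)^{1/2}$. Then the memoryless compensator
\begin{equation}\label{memoryless}
u_i=\Theta^Nx_i+L(\sigma_0-s^N)+F^N\sigma_0+\theta^N
\end{equation}
has worst-case cost exactly $V_N$. Hence $\lV=\uV=V_N$.
\end{theorem}
\begin{proof}
Omit the superscript $N$. From $H\le0$ we get $\ker S\subset\ker\Delta$, so $LS=\Delta$. For $v\in\mathbb R^n$ and $z=(R_3^{1/2}S)^\dagger R_3^{1/2}v$, the vector $R_3^{1/2}Sz$ is an orthogonal projection of $R_3^{1/2}v$. Therefore
\[
|Lv|_{R_2}^2=|\Delta z|_{R_2}^2\le|Sz|_{R_3}^2\le|v|_{R_3}^2 .
\]
In particular the Borel function $L$ is bounded. With $v=\sigma_0-S\bar x-s$, identity (\ref{id}) becomes $\J=V_N+\|Lv\|_{R_2}^2-\|v\|_{R_3}^2\le V_N$. The reverse inequality follows from (\ref{saddle}).
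\end{proof}

In general the agents need an estimate $m$ of the fluctuation. For $m,b\in L^2_{\mathbb F}$ consider (\ref{state}) together with
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\sigma_0=S^Ny+s^N+N^{-1/2}b,\\
&w=\Psi^Ny+N^{-1/2}\Delta^Nm+F^N\sigma_0+\theta^N,\\
&dy=(Ay+Bw+f)dt+(C_0y+D_0w+\sigma_0)dW_0,\qquad y(0)=x_0,\\
&u_i=w+\Theta^N(x_i-y).
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{pert}
Under (\ref{sys}), the process $\chi=\sqrt N(\bar x-y)$ satisfies
\begin{gather}
N\big(\J(u,\sigma_0)-V_N\big)=\|\Delta^N(m-\chi)\|_{R_2^N}^2-\|b-S^N\chi\|_{R_3^N}^2,\label{track}\\
\|\chi-\zeta_N\|\le cN^{-1/2}(1+\|m\|+\|b\|).\label{close}
\end{gather}
If $D=0$, then $\chi=\zeta_N$.
\end{lemma}
\begin{proof}
Substitution in (\ref{id}) gives (\ref{track}). Let $\ell=N^{-1/2}(1+\|m\|+\|b\|)$. The difference $y-\hat x$ solves a linear SDE with forcing terms of norm at most $c\ell$, so $\|y-\hat x\|+\|w-\hat u\|\le c\ell$. The process $\xi_i=x_i-y$ solves
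\[
d\xi_i=\tilde A^N\xi_idt+\tilde C^N\xi_idW_0+\gamma_i^NdW_i,\qquad\gamma_i^N=D(w+\Theta^N\xi_i)+\sigma .
\]
Hence $\|\xi_i-\xi_i^0\|+\|\gamma_i^N-\gamma_i\|\le c\ell$. Finally, $\chi-\zeta_N$ solves a linear SDE forced by terms of size $O(1/N)|\zeta_N|$ and by $N^{-1/2}\sum_i(\gamma_i^N-\gamma_i)dW_i$. The latter has expected quadratic variation $\|\gamma^N-\gamma\|_\av^2\le c\ell^2$. This proves (\ref{close}). If $D=0$, then $\xi_i$ and $\xi_i^0$ solve the same equation.
\end{proof}

Fix $\delta>0$, and use Proposition \ref{dual} to choose a feasible $\Upsilon$ with value at most $\kappa+\delta$. Define $Z$ by
\[
\Phi(t)^\top Z(t)\Phi(t)=\E\Big[\delta\,\Phi(T)^\top\Phi(T)+\int_t^T\Phi^\top(\Upsilon+\delta I)\Phi\,dr\,\Big|\,\F_t^0\Big].
\]
Since $\Phi(r)\Phi(t)^{-1}$ is independent of $\F_t^0$ for $r\ge t$, we have $Z=Z^\Upsilon+\delta Z^1$ with $Z^1$ deterministic, continuous and positive definite. So $Z^{-1}$ is bounded and $\E\int_0^T\tr(Z\Sigma)dt\le\kappa+c\delta$.

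Each agent now computes $b=\sqrt N(\sigma_0-S^Ny-s^N)$ from the observed volatility, runs the observer
\begin{equation}\label{obs}
dm=\big[\tilde Am+Z^{-1}S^\top R_3(b-Sm)\big]dt+\tilde Cm\,dW_0,\qquad m(0)=0,
\end{equation}
and applies the last three lines of (\ref{sys}). This is a compensator with state $(y,m)$. Call it $\alpha_\delta$.

\begin{theorem}\label{observer}
There is a constant $c_1$ such that, for all large $N$ and $\delta=c_1N^{-1/2}$,
\[
\sup_{\sigma_0}\J(\alpha_\delta[\sigma_0],\sigma_0)\le V_N+\kappa/N+cN^{-3/2}.
\]
If $D=0$, the left side is at most $V_N+(\kappa+c\delta)/N$ for all $N\ge1$ and all $\delta>0$.
\end{theorem}
\begin{proof}
Fix $\sigma_0\in L^2_{\mathbb F}$. Then $e=\zeta_N-m$ and $\beta=b-Sm$ belong to $L^2_{\mathbb F}$. By (\ref{zeta}) and (\ref{obs}),
\[
d(\Phi^{-1}e)=\Phi^{-1}\Big[\frac1{\sqrt N}\sum_i\gamma_idW_i-Z^{-1}S^\top R_3\beta\,dt\Big].
\]
The process $\Phi^\top Z\Phi$ has drift $-\Phi^\top(\Upsilon+\delta I)\Phi$. Its martingale part is an integral against $W_0$, so it has no covariation with $\Phi^{-1}e$. Thus $|e|_Z^2$ has drift
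\[
-|e|_\Upsilon^2-\delta|e|^2-2e^\top S^\top R_3\beta+\frac1N\sum_i|\gamma_i|_Z^2 .
\]
Take expectations up to localizing stopping times, use $e(0)=0$, $Z\ge0$ and $\Upsilon\ge H$, and then remove the localization by dominated convergence. This gives
\[
\|e\|_H^2+\delta\|e\|^2+2\E\int_0^Te^\top S^\top R_3\beta\,dt\le\E\int_0^T\tr(Z\Sigma)dt\le\kappa+c\delta .
\]
Since $b-S\zeta_N=\beta-Se$, it follows that
\begin{equation}\label{key}
\|\Delta(m-\zeta_N)\|_{R_2}^2-\|b-S\zeta_N\|_{R_3}^2\le\kappa+c\delta-\delta\|e\|^2-\|\beta\|_{R_3}^2 .
\end{equation}
If $D=0$, the left side equals $N(\J-V_N)$ by Lemma \ref{pert}, and we are done. In general, by the same lemma, it differs from $N(\J-V_N)$ by at most
\[
cN^{-1/2}(1+\|m\|^2+\|b\|^2)\le c_1N^{-1/2}(1+\|e\|^2+\|\beta\|_{R_3}^2).
\]
The constant $c_1$ does not depend on $\delta$, because $Z$ does not enter Lemma \ref{pert}. For $\delta=c_1N^{-1/2}\le1$, the last two terms of (\ref{key}) absorb the terms in $e$ and $\beta$.
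\end{proof}

\begin{remark}
The observer assumes nothing about how $\sigma_0$ is generated: (\ref{key}) holds against every bluff. Its gain comes from the multiplier of the disclosure problem and not from a filtering equation.
\end{remark}

\section{Explicit solution for scalar states}

\begin{proposition}\label{scalar}
Let $n=1$ and $a=2\tilde A+\tilde C^2$. Then
\begin{equation}\label{formula}
\kappa=\int_0^Tz(t)\,\E\Sigma(t)\,dt,\qquad z(t)=\max_{\tau\in[t,T]}\int_t^\tau e^{\int_t^ra}H(r)\,dr .
\end{equation}
An optimal policy in {\rm(P1)} conceals the noise arriving at time $t$ until the first maximizer $\tau(t)$. If $\E\Sigma>0$ a.e., then $\kappa=0$ if and only if $H\le0$ on $[0,T]$.
\end{proposition}
\begin{proof}
Put $g(t)=\int_0^te^{\int_0^ra}H(r)dr$ and $g^*(t)=\max_{[t,T]}g$, so that $z=e^{-\int_0^ta}(g^*-g)$. The function $g^*$ is Lipschitz and nonincreasing, and $\tau(\cdot)$ is nondecreasing. Also $\E[\Phi(r)^2\mid\F_t^0]=\Phi(t)^2e^{\int_t^ra}$ for $r\ge t$.

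The function $\Upsilon=H-e^{-\int_0^ta}\dot g^*$ therefore satisfies $\Upsilon\ge H$ and $Z^\Upsilon=z\ge0$. Proposition \ref{dual} gives ``$\le$'' in (\ref{formula}). For $\Lambda(t)=\int_0^t1_{\{\tau(r)<t\}}d\K(r)$, which belongs to $\mathcal L$, Fubini's theorem gives
\[
\mathcal I(\Lambda)=\E\int_0^T\Sigma(t)\Phi(t)^{-2}\int_t^{\tau(t)}H(r)\Phi(r)^2dr\,dt=\int_0^Tz(t)\,\E\Sigma(t)\,dt .
\]
Finally, the continuous function $z\ge0$ vanishes identically exactly when $H\le0$.
\end{proof}

\begin{example}\label{ex}
Take scalar data
\[
A=-\tfrac12,\quad B=C_0=\sigma=Q=R=G=1,\quad\Gamma=\tfrac12,\quad D=D_0=\Gamma_0=f=\eta=\eta_0=0,
\]
and $R_0>7/3$. A smaller $R_0$ means a stronger adversary. Here $P\equiv1$, $a=-2$, and
\[
\dot\Pi=\Pi^2-\frac14-\frac{\Pi^2}{R_0-\Pi},\quad\Pi(T)=1,\qquad H=(1-\Pi)^2-\frac{\Pi^2}{R_0-\Pi}.
\]
The function $\varrho(q)=q+q^2/(q^2-\frac14)$ is convex on $(\frac12,1]$, with $\varrho(\frac12+)=\infty$ and $\varrho(1)=\frac73$. So $\varrho(p)=R_0$ has a unique root $p\in(\frac12,1)$, and $\varrho<R_0$ on $(p,1]$. As $T-t$ grows, $\Pi(t)$ decreases from $1$ towards the equilibrium $p$. Thus (H2) holds for every $T$, and $H(t)$ increases towards $\frac54-2p$ as $T-t$ grows. Since $\varrho(\frac58)=\frac{245}{72}$, there are two regimes.

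\smallskip
(a) If $\frac73<R_0\le\frac{245}{72}$, then $H\le0$. By Theorem \ref{exact}, the rule
\[
u_i=-x_i+\frac{(1-\Pi)(R_0-\Pi)}{\Pi}\,\sigma_0
\]
attains the centralized value for every $N$ and $T$. By Proposition \ref{open}, controls that ignore $\sigma_0$ lose at least $c/N$ for $N\ge2$.

\smallskip
(b) If $R_0>\frac{245}{72}$, then (\ref{formula}) gives $\kappa/T\to\frac58-p>0$ as $T\to\infty$. By Theorem \ref{main} below, for long horizons the loss is positive for every $N\ge2$.

\smallskip
In both regimes (UC) fails when $T>4(R_0-1)$. To see this, perturb $\sigma_0$ by $h^{-1/2}1_{[0,h]}$ with $u$ fixed. The state perturbation has second moment $1$ on $[h,T]$. The quadratic part of $\J$ in this direction is thus at least $(T-h)/4+1-R_0$, which is positive for small $h$. For such $T$, every control process that does not react to $\sigma_0$ has infinite worst-case cost.
\end{example}

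\section{Sharp asymptotic optimality}

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}.

{\rm(i)} $\displaystyle\lim_{N\to\infty}N(\lV-V_N)=\lim_{N\to\infty}N(\uV-V_N)=\kappa$.

{\rm(ii)} Let $D=0$. Then, for every $N\ge2$,
\[
\frac\kappa N-\frac c{N^2}\le\lV-V_N\le\uV-V_N\le\frac\kappa N .
\]
Moreover, $\lV>V_N$ for every $N\ge2$ if $\kappa>0$, while $\lV=\uV=V_N$ for every $N$ if $\kappa=0$.
\end{theorem}

The upper bounds come from Theorem \ref{observer}. For the lower bounds we construct volatilities that carry out a nearly optimal disclosure policy. We proceed in four steps.

\medskip
\emph{Step 1.} We let the adversary act only on a chosen estimate $m$, and bound the team's best reply.

\begin{lemma}\label{reply}
Let $m\in L^2_{\mathbb F}$ be right-continuous, and let $\chi$ be as in Lemma \ref{pert} with $b=S^Nm$. Let $\G_t\supset\F_T^0\vee\sigma(m(r):r\le t)$ be increasing $\sigma$-fields, and put $\G_t^i=\G_t\vee\F_T^i$. Then
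\[
N(\lV-V_N)\ge\|\chi-m\|_{H^N}^2-c\,\omega^2,\qquad\omega^2=\frac1N\sum_i\int_0^T\E\big|\E[\chi(t)-m(t)\mid\G_t^i]\big|^2dt .
\]
\end{lemma}
\begin{proof}
Let $\sigma_0,u^\circ,x^\circ$ be given by (\ref{sys}). By (\ref{track}), $N(\J(u^\circ,\sigma_0)-V_N)=\|\chi-m\|_{H^N}^2$. Keep this process $\sigma_0$ fixed. Take any $u\in\mathcal U_d(\sigma_0)$, with states $x$, and put $u'=u-u^\circ$ and $x'=x-x^\circ$. The path of $\sigma_0$ up to time $t$ is $\G_t$-measurable. Hence $u_i'(t)$ and $x_i'(t)$ are $\G_t^i$-measurable.

Write $\J(u,\sigma_0)=\J(u^\circ,\sigma_0)+2J_1+J_2$, with $J_1$ linear and $J_2$ quadratic in $u'$. From (\ref{cost}), $J_2\ge\lambda_{\min}(R)\|u'\|_\av^2$. From (\ref{id}), omitting the superscript $N$,
\[
J_1=-\frac1{N^{3/2}}\sum_i\E\int_0^T(\chi-m)^\top z_i\,dt,\qquad z_i=\Delta^\top R_2(u_i'-\Psi x_i')+S^\top R_3Sx_i' .
\]
Each $z_i(t)$ is $\G_t^i$-measurable, and $\|z_i\|\le c\|u_i'\|$. Conditioning on $\G_t^i$ gives $|J_1|\le cN^{-1/2}\omega\|u'\|_\av$. Therefore $2J_1+J_2\ge-c\,\omega^2/N$.
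\end{proof}

\emph{Step 2.} We realize a disclosure policy by Gaussian signals. This is the covariance splitting idea of \cite{SAB}, applied conditionally on the common noise.

\begin{lemma}\label{split}
Let $M$ be continuous and $\mathbb F$-adapted. Suppose that, given $W_0$, it is a centered Gaussian process with independent increments and covariance $\K(t)$, independent of $W''$. For $\delta>0$ there are a grid $0=t_0<t_1<\dots$ of $[0,T]$ and $\F_{t_k}$-measurable vectors $\hat M_k$, linear in $(M,W'')$ given $W_0$, with the following properties. If $\hat M(t)=\hat M_k$ for $t\in[t_k,t_{k+1})$, then on this interval
\[
\E[M(t)\mid W_0,\hat M_1,\dots,\hat M_k]=\hat M(t),
\]
and $\|\Phi(M-\hat M)\|_H^2\ge\kappa-\delta$. The grid and the law of $(W_0,M,\hat M)$ do not depend on $N$.
\end{lemma}
\begin{proof}
Choose $\Lambda\in\mathcal L$ with $\mathcal I(\Lambda)>\kappa-\delta$. Put $\mathsf C_k=\K(t_k)-\Lambda(t_{k-1})$ and $\mathsf D_k=\Lambda(t_k)-\Lambda(t_{k-1})$. Since $0\le\mathsf D_k\le\mathsf C_k$, we have $\mathsf D_k\mathsf C_k^\dagger\mathsf C_k=\mathsf D_k$ and $\mathsf D_k\mathsf C_k^\dagger\mathsf D_k\le\mathsf D_k$. Let $\nu_k$ be the increment of $W''$ on $[t_{k-1},t_k]$, scaled to be standard normal. Set $\hat M_0=0$ and
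\[
\hat M_k=\hat M_{k-1}+\mathsf D_k\mathsf C_k^\dagger\big(M(t_k)-\hat M_{k-1}\big)+\big(\mathsf D_k-\mathsf D_k\mathsf C_k^\dagger\mathsf D_k\big)^{1/2}\nu_k .
\]
Condition on $W_0$. Suppose inductively that $M(t_k)-\hat M_{k-1}$ has covariance $\mathsf C_k$ and is independent of $\hat M_1,\dots,\hat M_{k-1}$. The increment $\hat M_k-\hat M_{k-1}$ then has covariance $\mathsf D_k$, and its cross-covariance with $M(t_k)-\hat M_{k-1}$ is also $\mathsf D_k$. So for $t\ge t_k$ the Gaussian vector $M(t)-\hat M_k$ is independent of $\hat M_1,\dots,\hat M_k$ and has covariance $\K(t)-\Lambda(t_k)$. This closes the induction.

It follows that $\|\Phi(M-\hat M)\|_H^2$ equals $\mathcal I$ evaluated at the step approximation of $\Lambda$. By dominated convergence, this tends to $\mathcal I(\Lambda)$ as the mesh tends to zero.
\end{proof}

It remains to show that an agent gains little by combining these signals with its own noise.

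\medskip
\emph{Step 3.} For $D=0$ the fluctuation is conditionally Gaussian for each $N$. We let the adversary disclose a fraction $1-\mu$ of its variance at once, and apply Lemma \ref{split} to the rest.

\begin{proposition}\label{finite}
If $D=0$, $N\ge2$ and $0\le\mu\le1$, then $N(\lV-V_N)\ge\mu\kappa-c\mu^2/(N-1)$.
\end{proposition}
\begin{proof}
Let $\B=N^{-1/2}\sum_iW_i$, and let $W_1'$ be the first coordinate of $W'$. Then
\[
\B^1=\sqrt\mu\,\B+\sqrt{1-\mu}\,W_1',\qquad\B^2=\sqrt{1-\mu}\,\B-\sqrt\mu\,W_1'
\]
are independent Brownian motions, and $\B=\sqrt\mu\,\B^1+\sqrt{1-\mu}\,\B^2$. Put $M^j=\int_0^\cdot\Phi^{-1}\sigma\,d\B^j$ and apply Lemma \ref{split} to $M^1$. In Lemma \ref{reply} take
\[
m=\Phi\big(\sqrt\mu\,\hat M^1+\sqrt{1-\mu}\,M^2\big),\qquad\G_t=\sigma(W_0,\B^2,\hat M_1^1,\dots,\hat M_k^1)\quad\text{for }t\in[t_k,t_{k+1}).
\]
Since $\chi=\zeta_N$, we have $\chi-m=\sqrt\mu\,X$ with $X=\Phi(M^1-\hat M^1)$. Also $\|X\|\le\|\Phi M^1\|\le c$.

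The process $\tilde W_i=W_i-N^{-1/2}\B$ is independent of $(W_0,\B,W',W'')$ and has variance $(1-1/N)t$. The field $\G_t^i$ is generated by $\G_t$ and $W_i^\circ=\tilde W_i+\sqrt{\mu/N}\,\B^1$. Condition on $W_0$, so that all these variables are jointly Gaussian. Let $X_l$ be a coordinate of $X(t)$. Consider $g+\int_0^Th\,dW_i^\circ$, where $h\in L^2(0,T)$ and $g$ is a linear functional of $(\B^2,\hat M_1^1,\dots,\hat M_k^1)$. Its variance is at least $(1-1/N)\int h^2$. Since $X_l$ is independent of $g$ and $\tilde W_i$, its squared covariance with $X_l$ is at most $(\mu/N)\operatorname{Var}(X_l)\int h^2$. The squared correlation is therefore at most $\mu/(N-1)$.

Gaussian conditional expectations are linear projections, so
\[
\E\big|\E[X(t)\mid\G_t^i]\big|^2\le\frac\mu{N-1}\E|X(t)|^2 .
\]
Lemma \ref{reply} now gives the bound $\mu(\kappa-\delta)-c\mu^2/(N-1)$, with $c$ independent of $\delta$ and $\mu$. Let $\delta\to0$.
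\end{proof}

\emph{Step 4.} For general $D$ we couple $\zeta_N$ with a conditionally Gaussian process. The signals are no longer jointly Gaussian with $W_i$, and a real-valued signal might carry much information in its fine digits. We therefore quantize them.

\begin{proposition}\label{general}
For any $D$, $\liminf_{N\to\infty}N(\lV-V_N)\ge\kappa$.
\end{proposition}
\begin{proof}
Let $\Xi$ be the $n\times N$ matrix $N^{-1/2}(\gamma_1,\dots,\gamma_N)$. Put $\Sigma_N=\Xi\Xi^\top$ and $U=(\Sigma_N^{1/2})^\dagger\Xi$, so that $UU^\top$ is the orthogonal projection onto the range of $\Sigma_N$. Define
\[
d\B=U\,d(W_1,\dots,W_N)^\top+(I-UU^\top)dW',\qquad\B(0)=0 .
\]
By L\'evy's theorem, $(W_0,\B,W'')$ is a standard $\mathbb F$-Brownian motion. Moreover $\Sigma_N^{1/2}d\B=N^{-1/2}\sum_i\gamma_idW_i$. The process $M=\int_0^\cdot\Phi^{-1}\Sigma^{1/2}d\B$ satisfies the hypotheses of Lemma \ref{split}. Put $\zeta=\Phi M$.

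Conditional independence of the $\gamma_i$ gives $\E|\Sigma_N-\Sigma|\le cN^{-1/2}$. The Powers--St\o rmer inequality \cite{PS} implies $|X^{1/2}-X'^{1/2}|^2\le\sqrt n\,|X-X'|$ for $n\times n$ matrices $X,X'\ge0$. Since $\zeta_N-\zeta$ solves a linear SDE forced by $(\Sigma_N^{1/2}-\Sigma^{1/2})d\B$, we get
\begin{equation}\label{couple}
\|\zeta_N-\zeta\|^2\le cN^{-1/2}.
\end{equation}

Take $\hat M$ from Lemma \ref{split}. Round each coordinate of $\hat M_1,\dots,\hat M_k$ down to a multiple of $2^{-j}$ and clip it to $[-j,j]$. Let $\mathcal P_k$ be the finite $\sigma$-field generated by the results. For $t\in[t_k,t_{k+1})$ put
\[
\G_t=\F_T^0\vee\mathcal P_k,\qquad m(t)=\E[\zeta(t)\mid\G_t]=\Phi(t)\,\E[\hat M_k\mid\F_{t_k}^0\vee\mathcal P_k].
\]
The last equality uses the independence of $\F_{t_k}$ from the later increments of $W_0$. It shows that $m$ is adapted and right-continuous. By martingale convergence, $m\to\Phi\hat M$ in $L^2_{\mathbb F}$ as $j\to\infty$. Fix $j$, independently of $N$, such that
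\begin{equation}\label{quant}
\|\zeta-m\|_H^2\ge\kappa-2\delta .
\end{equation}
Each $\mathcal P_k$ has at most $n_*$ atoms, with $n_*$ independent of $N$.

Fix $t\in[t_k,t_{k+1})$, and let $X=\zeta(t)-m(t)$ and $X_i=\E[X\mid\G_t^i]$. For an atom $O$ of $\mathcal P_k$ put $X_{i,O}=\E[X1_O\mid\F_T^0\vee\F_T^i]$. We have $\E[X1_O\mid\F_T^0]=0$. So $X_{1,O},\dots,X_{N,O}$ are centered and independent given $W_0$, and they are mutually orthogonal projections of $X1_O$. Bessel's inequality gives $\sum_i\E|X_{i,O}|^2\le\E[|X|^21_O]$. On $O$ we have $X_i=X_{i,O}/\mathbb P(O\mid\F_T^0\vee\F_T^i)$. Hence, by the Cauchy--Schwarz inequality,
\[
\frac1N\sum_i\E|X_i|=\sum_O\frac1N\sum_i\E|X_{i,O}|\le\Big(\frac{n_*}N\E|X|^2\Big)^{1/2}.
\]
Since $\E|X_i|^4\le\E|X|^4\le c$, H\"older's inequality yields
\begin{equation}\label{bessel}
\frac1N\sum_i\E|X_i|^2\le\Big(\frac1N\sum_i\E|X_i|\Big)^{2/3}\Big(\frac1N\sum_i\E|X_i|^4\Big)^{1/3}\le c\Big(\frac{n_*}N\Big)^{1/3}.
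\end{equation}

Apply Lemma \ref{reply} with this $m$. As $\|m\|\le\|\zeta\|\le c$, estimates (\ref{close}) and (\ref{couple}) give $\|\chi-\zeta\|\to0$. Then $\omega\to0$ by (\ref{bessel}). Since $H^N\to H$ uniformly, (\ref{quant}) gives $\liminf N(\lV-V_N)\ge\kappa-2\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Theorem \ref{observer}, Proposition \ref{general} and $\lV\le\uV$. For (ii), let $\delta\to0$ in Theorem \ref{observer} to get the upper bound, and take $\mu=1$ in Proposition \ref{finite} to get the lower bound. If $\kappa>0$, the bound in Proposition \ref{finite} is positive for small $\mu>0$. If $\kappa=0$, the upper bound and $V_N\le\lV$ give equality.
\end{proof}

\section{Concluding remarks}

In the model of \cite{HWY}, an adversary cannot act on the state average without telling the agents something about it. Under (H1)--(H2), the leading term of the loss from decentralization is exactly what the adversary can earn by withholding that information. This amount can be zero, and the centralized optimum can then be reached with no communication between the agents.

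Some questions remain open. We have not determined the exact finite-$N$ loss when $\kappa>0$, nor a rate in the lower bound when $D\ne0$. Our strategies also rely on continuous, noise-free observation of the agent's own state and of both noises. It would be interesting to know how much of the gain survives when the common noise is not observed.

\begin{thebibliography}{99}
\bibitem{AM} J. Arabneydi and A. Mahajan, Team-optimal solution of finite number of mean-field coupled LQG subsystems, \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015.
\bibitem{AuM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.
\bibitem{BB} T. Ba\c sar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{CR} P. Cardaliaguet and C. Rainer, On a continuous-time game with incomplete information, \emph{Math. Oper. Res.} 34 (2009); arXiv:0810.0220.
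\bibitem{DL} F. Delarue and P. Lavigne, Robust mean field control: stochastic maximum principle and variational mean field games, arXiv:2604.21641.
\bibitem{GR} F. Gensbittel and C. Rainer, A two-player zero-sum game where only one player observes a Brownian motion, \emph{Dyn. Games Appl.} 8 (2018); arXiv:1610.02955.
\bibitem{GXR} M. Ghimire, Z. Xu and Y. Ren, Fast strategy solving for the informed player in two-player zero-sum linear-quadratic differential games with one-sided information, arXiv:2605.03112.
\bibitem{Hex} G. Hexner, A differential game of incomplete information, \emph{J. Optim. Theory Appl.} 28 (1979), 213--232.
\bibitem{HWY} J. Huang, B.-C. Wang and J. Yong, Social optima in mean field linear-quadratic-Gaussian control with volatility uncertainty, \emph{SIAM J. Control Optim.} 59 (2021); arXiv:1912.06371.
\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012).
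\bibitem{HY} M. Huang and X. Yang, Linear quadratic mean field social optimization: asymptotic solvability and decentralized control, \emph{Appl. Math. Optim.} 84 (2021); arXiv:2012.15468.
\bibitem{Kyle} A. S. Kyle, Continuous auctions and insider trading, \emph{Econometrica} 53 (1985), 1315--1335.
\bibitem{LNP} M. Lauri\`ere, A. Neufeld and K. Park, Robust mean-field control under common noise uncertainty, arXiv:2511.04515.
\bibitem{PS} R. T. Powers and E. St\o rmer, Free states of the canonical anticommutation relations, \emph{Comm. Math. Phys.} 16 (1970), 1--33.
\bibitem{SAB} M. O. Sayin, E. Akyol and T. Ba\c sar, Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems, \emph{Automatica} 107 (2019); arXiv:1609.09448.
\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, \emph{SIAM J. Control Optim.} 59 (2021).
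\bibitem{WHZ} B.-C. Wang, J. Huang and J.-F. Zhang, Social optima in robust mean field LQG control: from finite to infinite horizon, \emph{IEEE Trans. Automat. Control} 66 (2021); arXiv:1908.01122.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\end{thebibliography}

\end{document}
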